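# How Much Line of Sight Does Semi-Definite Localization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semi-definite relaxation of Ekambaram, Fanti and Ramchandran for locating $N$ agents in $\mathbb R^k$, $k\ge2$, from distance measurements with unknown non-line-of-sight biases. We ask how few unbiased measurements it needs when the anchors are few and their links are no more reliable than the others. For uniformly placed agents, fixed anchors, and links that are line-of-sight independently with probability $p$, we determine the threshold up to a constant factor:
$$Np\asymp(\log N)^{(3k-1)/2}.$$
Below it, the relaxation localizes no agent at all. Above it, the relaxation exactly localizes almost every agent in the convex hull of the anchors. In the plane the exponent is $5/2$. Increasing the number of anchors to $N^{1-\delta}$ does not change the order of the threshold.

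***Keywords:*** Non-line-of-sight localization, semi-definite programming, equilibrium stress, random graphs.

## I. Introduction

A range measurement taken along a reflected path is too long, and the receiver usually cannot tell which measurements are affected. Ekambaram, Fanti and Ramchandran [1] treat these non-line-of-sight (NLOS) biases as nonnegative unknowns in the semi-definite program (SDP) of Biswas and Ye [2]. They prove that their relaxation is exact when the line-of-sight (LOS) links form a *non-contractible* network. Their simulations show that a fixed set of anchors withstands a large fraction of NLOS links. We ask how close to one that fraction can be as the network grows.

Existing guarantees for random networks [3], [4] assume exact or slightly perturbed distances. For exact distances on an Erdős–Rényi graph, global rigidity sets in at mean degree about $\log N$ [5]. However, the relaxation of [1] uses each measurement only as an upper bound, like the convex programs of [6], [7]. Its links therefore behave as the cables of a spider web [8], [9]. The forces that cable webs can support are characterized in [10], where the designer chooses the wires. Random cable networks have been studied on lattices [11], [12]. We know of no earlier threshold for a random web held at only a few points.

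We show that the tolerable NLOS fraction is $1-\Theta\big((\log N)^{(3k-1)/2}/N\big)$. The exponent exceeds the one for rigidity because of a bottleneck at the anchors. The pull of an anchor must be shared out over the network by repeated branching, and this is possible only along links that are both short and nearly collinear.

## II. Problem Setup

Let $k\ge2$, and let $\Omega\subset\mathbb R^k$ be a convex body of volume one and diameter $L$. The $N$ *agents* are independent uniform points of $\Omega$. The $M$ *anchors* are distinct deterministic points of $\Omega$, with convex hull $H$. We identify each node with its true location.

Two nodes, not both anchors, form a *link* if they are within distance $r$ of each other. Each link is LOS independently with probability $p$, so the NLOS fraction is $\alpha=1-p$. The measurement on a link is
$$\tilde d_{xy}^{\,2}=|x-y|^2+b_{xy},$$
where $b_{xy}=0$ on LOS links and $b_{xy}>0$ is arbitrary on the others. As in the theorems of [1], there is no thermal noise. Put
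$$\lambda=Np,\qquad \gamma=\frac{3k-1}{2}.$$
For fixed $r$, the mean LOS degree is proportional to $\lambda$. We write "whp" for "with probability tending to one as $N\to\infty$".

## III. Exactness of the SDP Relaxation

The relaxation of [1] has as variables the estimated locations $\hat X$, a matrix $Y\succeq\hat X\hat X^T$, and biases $\hat b_{xy}\ge0$. It minimizes
$$\sum_{xy}\big(D_{xy}-\tilde d_{xy}^{\,2}+\hat b_{xy}\big)^2,$$
where $D_{xy}$ is $|\hat x-\hat y|^2$ with $Y$ substituted for $\hat X\hat X^T$. The optimal value is zero. Moreover $D_{xy}\ge|\hat x-\hat y|^2$, with equality when $Y=\hat X\hat X^T$. Hence $\hat X$ occurs in an optimal solution if and only if
$$|\hat x-\hat y|\le\tilde d_{xy}\quad\text{on every link.}\tag{1}$$

*Definition:* A node $x$ is *localized* if $\hat x=x$ in every optimal solution. Anchors count as localized.

Projection onto $H$ preserves (1), so agents outside $H$ are never localized.

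A *stress* assigns a number $\omega_{xy}=\omega_{yx}$ to each pair of nodes. The *tension* of the pair is $\omega_{xy}|x-y|$, and the force at $x$ is $R_x(\omega)=\sum_y\omega_{xy}(y-x)$. For a displacement $u$, put $E_{xy}(u)=\langle u_x-u_y,x-y\rangle$. Summing over unordered pairs gives
$$\sum_{xy}\omega_{xy}E_{xy}(u)=-\sum_x\langle R_x(\omega),u_x\rangle.\tag{2}$$
The following certificates are standard for spider webs [8], [9].

**Lemma 1.**

(a) *Let $\omega\ge0$ be supported on LOS links, with $R_x(\omega)=0$ except possibly at localized nodes. Then both ends of every link with $\omega_{xy}>0$ are localized.*

(b) *Let $A$ be a set of nodes containing the anchors. Suppose that no nonzero $\omega\ge0$, supported on the LOS links not contained in $A$, has $R_x(\omega)=0$ for all $x\notin A$. Then no agent outside $A$ is localized.*

*Proof.* (a) Take a solution of (1) and put $u_x=\hat x-x$. By (2),
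$$0\ge\sum\omega_{xy}\big(|\hat x-\hat y|^2-|x-y|^2\big)=\sum\omega_{xy}|u_x-u_y|^2.$$
So $u$ is constant on each component of the support of $\omega$. An extreme point of a component has $R_x\ne0$ and is therefore localized. Hence the constant is zero.

(b) By Gordan's theorem of the alternative, some $u$ vanishing on $A$ has $E_{xy}(u)<0$ on all the LOS links in question. For small $t>0$, the locations $x+tu_x$ satisfy (1) strictly on every link not contained in $A$. Each agent outside $A$ can then be moved freely within a small ball. ∎

### A. Non-cooperative case

Lemma 1(a), applied to a star, shows that an agent in the convex hull of its localized LOS neighbors is localized. This is Theorem 1 of [1]. Conversely, if only links to anchors are used, an agent outside the convex hull of its LOS anchors can be moved toward that hull. So an agent almost surely needs $k+1$ LOS anchors, and it is localized with probability at most $\binom M{k+1}p^{k+1}$. With fixed anchors and $p\to0$, almost all agents are lost.

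### B. Cooperative case

Even with cooperation, the whole network is whp contractible when $M$ is fixed and $p\to0$. Indeed, the agent with the smallest first coordinate whp has no LOS anchor, and it can be moved inward. The meaningful question is how many agents are localized.

**Theorem 1.** *Fix $\Omega$, $r>0$, and anchors whose hull $H$ has nonempty interior. There are constants $0<c_0<C_0$ such that:*

- *If $\lambda\le c_0(\log N)^\gamma$, then whp no agent is localized.*
- *If $\lambda\ge C_0(\log N)^\gamma$, then for each compact subset of the interior of $H$, whp all agents in that subset are localized. In particular, whp all but $o(N)$ of the agents in $H$ are localized.*

The first statement is a special case of the following.

**Theorem 2.** *For $0<\delta<1$ there is $c_0=c_0(k,L,\delta)>0$ with the following property. Let $\lambda\le c_0(\log N)^\gamma$, let $r$ be arbitrary, and place $M\le N^{1-\delta}$ anchors anywhere in $\Omega$. Then whp only $O(N^{1-\delta}\log N)$ agents are localized. If $M\le N^{(1-\delta)/2}$, then whp none is.*

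The intuition for the exponent is as follows. The tension leaving an anchor must branch for about $m\approx\log N$ generations before it is spread over the network. By (2), the sum of tension times length over all links is at most a constant times the anchor forces. So the links in these generations should have length about $1/m$. Branching at angle $\varphi$ multiplies the total tension by about $1+\varphi^2$, so $\varphi$ should be about $m^{-1/2}$. The next node must therefore be found in a region of volume $m^{-k}m^{-(k-1)/2}=m^{-\gamma}$, which requires $\lambda\gtrsim m^\gamma$. The formal proofs are in Appendices A and B.

*Remark:* Extra anchors only add constraints, so the order of the threshold is unchanged if up to $N^{1-\delta}$ anchors are added to those of Theorem 1. Also, suppose that every pair is measured and $\log N\ll\lambda\ll(\log N)^\gamma$. Then the LOS distances determine the agents up to congruence [5], yet the relaxation localizes none of them.

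## IV. Conclusion

We determined, up to a constant factor, how much line of sight the SDP relaxation needs when anchors are scarce. Within that factor it passes from localizing no agent to localizing almost every agent in the hull of the anchors. The results are asymptotic and concern exact recovery. We have not shown that the transition occurs at a single constant, and we have not treated thermal noise.

## Appendix A: Proof of Theorem 2

Consider a path $x_0,\dots,x_n$ whose steps have lengths $s_j$ and unit directions $\theta_j$. Put $c_j=\langle\theta_j,\theta_{j+1}\rangle$. Call the path *cheap* if all $c_j>0$ and
$$\Lambda:=\sum_{j=1}^n\frac{s_j}{c_1\cdots c_{j-1}}\le L.$$
Paths with at most one link are cheap, and so are subpaths of cheap paths.

Let $A$ be a set of nodes containing the anchors. An *ear* of $A$ consists of:

- two cheap LOS paths that start in $A$, never return to $A$, and share at most an initial segment;
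- one further LOS link, not contained in $A$, that joins their endpoints.

The nodes of an ear outside $A$ are its *new* nodes. An ear with $n$ new nodes has $n\ge1$ and exactly $n+1$ links.

**Lemma 2.** *If $A$ has no ear, then no agent outside $A$ is localized.*

*Proof.* Grow a forest $F$ with root set $A$. Add LOS links to nodes not yet in $F$, keeping every path from a root cheap, until no more can be added. There is no ear, so every LOS link between two nodes of $F$ belongs to $F$ or is contained in $A$.

Suppose $\omega\neq0$ is a stress of the kind excluded in Lemma 1(b). Write $T_e$ for the tension of a link $e$, $|e|$ for its length, and $T_0$ for the total tension of the links leaving $A$. Apply (2) with $u_x=x-x_*$, where $x_*\in\Omega$. This gives
$$\sum_eT_e|e|\le LT_0.\tag{3}$$
In particular $T_0>0$.

Define a random walk. Its first link is a link $e$ leaving $A$, chosen with probability $T_e/T_0$. Suppose it reaches a node $x\in F\setminus A$ along $e$, in direction $\theta$. Equilibrium at $x$ gives
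$$T_e=\sum_{e'\ne e}T_{e'}\langle\theta,\theta_{e'}\rangle,$$
where the sum is over links at $x$ and $\theta_{e'}$ points away from $x$. Choose the next link $e'$ with probability proportional to $T_{e'}\langle\theta,\theta_{e'}\rangle^+$. This probability is at most $T_{e'}\langle\theta,\theta_{e'}\rangle^+/T_e$. Stop on leaving $F$.

Each step goes to a child or leaves $F$. So the walk ends, and each link can be reached by at most one history. By induction, a link $e$ that would be the $j$th step is used with probability at most $c_1\cdots c_{j-1}T_e/T_0$. Hence (3) gives $\mathbb E\Lambda\le L$ for the completed walk.

On the other hand, the completed walk has all $c_j>0$, and it is not cheap because $F$ is maximal. So $\Lambda>L$ always, a contradiction. Lemma 1(b) now applies. ∎

Let $v_n$ be the volume of the set of $(x_1,\dots,x_n)\in\mathbb R^{kn}$ that form a cheap path from a given $x_0$. Put $v_0=1$.

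**Lemma 3.** *There is $C=C(k,L)$ with $v_n\le C^n(n!)^{-\gamma}$.*

*Proof.* Use polar coordinates for each step and substitute $s_j=c_1\cdots c_{j-1}t_j$. The integral over $t_1+\dots+t_n\le L$ is a Dirichlet integral, and we obtain
$$v_n=\frac{L^{kn}((k-1)!)^n}{(kn)!}\int\prod_{i=1}^{n-1}(c_i^+)^{k(n-i)}\,d\theta_1\cdots d\theta_n .$$
Since $\cos\psi\le e^{-\psi^2/2}$ on $[0,\pi/2]$,
$$\int(\langle\theta,\theta'\rangle^+)^{kj}\,d\theta'=O(j^{-(k-1)/2}).$$
Integrate out $\theta_n,\dots,\theta_1$ in turn, and use $(kn)!\ge(n!)^k$ and $(n-1)!\ge 2^{-n}n!$. ∎

We now prove the theorem. By Lemma 3 and $\gamma\ge1$,
$$Z:=\sum_{n\ge0}(e^2\lambda)^nv_n\le\exp\big(\gamma(e^2C\lambda)^{1/\gamma}\big)\le N^{\delta/5}$$
if $c_0$ is small enough.

The *shape* of an ear records either the lengths of its two paths, when they share no link, or the lengths of the common stem and the two branches. Give a shape with $n$ new nodes the weight $(e^2\lambda)^n$ times the product of the corresponding two or three volumes $v_j$. The total weight of all shapes is at most $Z^2+Z^3\le2Z^3$.

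The expected number of ears of the anchor set is therefore at most $2M^2pZ^3$. This tends to zero if $M\le N^{(1-\delta)/2}$, and Lemma 2 then gives the second claim.

For the first claim, start with the anchor set, and keep adding the new nodes of an ear until no ear remains. Put $t=\lceil N^{1-\delta}\rceil\ge M$. If this process lasts $t$ steps, it produces a collection of $t$ ears with disjoint sets of new nodes and disjoint sets of links. Such a collection can be listed in $t!$ orders.

We count these listings. Choose the $t$ shapes, with $n$ new nodes in total. Each of the at most $2t$ starting points is an anchor or one of the $n$ new nodes. This gives at most $(t+n)^{2t}\le t^{2t}e^{2n}$ choices. The new nodes can be assigned to agents in at most $N^n$ ways.

Only choices for which the ears can be added in some order contribute. Integrating out the locations in the reverse of such an order shows that each is realized with probability at most $p^{n+t}$ times the product of the volumes. So the expected number of collections is at most
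$$\frac{(2t^2pZ^3)^t}{t!}\le(2e\,tpZ^3)^t\to0 .$$

Finally, the expected number of cheap LOS paths with at least $\log N$ links, all of whose nodes after the first are agents, is at most $2N\cdot N^{-2}Z\to0$. Thus whp the process adds at most $2t\log N$ agents. By Lemma 2, no other agent is localized. ∎

## Appendix B: Proof of Theorem 1

It remains to prove the second statement. Discard the anchors that are not vertices of $H$. Let $\varepsilon$ be a small constant and $K=K(\varepsilon)$ a large one, and put
$$m=\lceil3\log N\rceil,\qquad q=Km^\gamma/N,$$
$$\varphi=\varepsilon^2m^{-1/2},\qquad s=\varepsilon/m,\qquad \ell=m^{-1/(4k)},\qquad \Delta=m^{3/2}.$$
If $C_0$ is large, then $p\ge5q$. We can then construct independent random graphs $G_1,\dots,G_5$ on the nodes, each with edge probability $q$, such that every link in one of them is LOS. All edges used below have length at most $r$.

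### 1) Loads and splits

A *load* is a pair $(x,f)$, where $x$ is a node and $f$ is a nonzero vector. Its *size* is $|f|$. We build a stress $\omega\ge0$, starting from zero, by two operations.

- To *merge* loads at the same node, add their vectors.
- To *split* $(x,f)$ over LOS neighbors $y_1,\dots,y_k$, write $f=\sum T_ie_i$, where $T_i>0$ and $e_i$ is the unit vector from $x$ to $y_i$. Add tension $T_i$ to the link $xy_i$, and replace $(x,f)$ by the loads $(y_i,T_ie_i)$.

Junctions of this kind are used to channel stress in [10]. At every node $x$, both operations preserve the sum of $R_x(\omega)$ and the loads at $x$.

Call a family of loads *balanced* if $\sum f=0$ and $\sum fx^T$ is symmetric. Both operations preserve $\sum f$ and the property of being balanced.

Let $\eta>0$ be small, depending only on $k$. A nonzero vector is *aligned* with a unit vector $\theta$ if its direction is within $\eta\varphi$ of $\theta$. Fix a set $\Theta$ of $O(\varphi^{1-k})$ unit vectors such that every nonzero vector is aligned with one of them. For $\theta\in\Theta$, take unit vectors $v_1,\dots,v_k\perp\theta$ forming a regular simplex centered at zero. Choose $\theta^i\in\Theta$ so that $\theta+\varphi v_i$ is aligned with $\theta^i$. No vector is aligned with two of $\theta^1,\dots,\theta^k$.

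If $f$ is aligned with $\theta$ and each $e_i$ is aligned with $\theta^i$, then $f=\sum T_ie_i$ with
$$0<T_i\le\tfrac23|f|,\qquad \Big|e_i-\frac f{|f|}\Big|\le2\varphi,\qquad \sum_iT_i\le\frac{|f|}{1-2\varphi^2}.\tag{4}$$
To see the first bound, stretch $\theta^\perp$ by the factor $1/\varphi$. Up to errors $O(\eta)+o(1)$, the vectors $e_i$ become the basis $\theta+v_i$, and $f/|f|$ becomes its mean $\theta$. Hence $T_i/|f|=1/k+O(\eta)+o(1)$. The second bound is the triangle inequality. The third follows from the second by taking inner products with $f$.

**Lemma 4.** *For suitable $K$, whp one can designate certain agents as $\theta$-good, for each $\theta\in\Theta$, so that the following hold.*

(a) *Let $x$ be $\theta$-good and farther than $2s$ from $\partial\Omega$. For each $i$, it has at least $8$ $G_1$-neighbors $y$ that are $\theta^i$-good, with $|y-x|\le2s$ and $y-x$ aligned with $\theta^i$.*

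(b) *Let $x$ be any node, $\theta\in\Theta$, and $\ell\le h\le r/2$, with $B(x+h\theta,2\ell)\subset\Omega$. Then $x$ has at least $\Delta$ $G_2$-neighbors $y$ in this ball that are $\theta$-good, with $y-x$ aligned with $\theta$.*

(c) *Every set of $t\ge1$ nodes spans fewer than $Dt$ edges of $G_1\cup G_2$, both for $D=2$, $t\le Nm^{-3\gamma}$, and for $D=\Delta/4$, $t\le\Delta/(40q)$.*

*Proof.* (a) For each $\theta$, tile space by *$\theta$-cells*. These are boxes with side $\zeta s$ along $\theta$ and sides $\zeta s\varphi$ across it. For a $\theta$-cell $Q$ with center $z$, let $Q^i$ be the $\theta^i$-cell containing $z+s\theta^i$.

Both $Q$ and $Q^i$ have width $O(\zeta s\varphi)$ perpendicular to $\theta^i$. So if $\zeta=\zeta(k)$ is small, then for all $x\in Q$ and $y\in Q^i$, the vector $y-x$ is aligned with $\theta^i$ and has length between $s/2$ and $2s$.

A cell in $\Omega$ contains on average $n_*=N\zeta^ks^k\varphi^{k-1}$ agents. The choice of $\gamma$ makes $qn_*=K\zeta^k\varepsilon^{3k-2}$ a constant. Choose $K$ so that $qn_*=1000k$. The number of cells is polylogarithmic in $N$, so whp each cell in $\Omega$ contains between $n_*/2$ and $2n_*$ agents.

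Initially declare every agent $\theta$-good for every $\theta$. Proceed in rounds until nothing changes. In each round, revoke the $\theta$-goodness of each agent $x$ that is farther than $2s$ from $\partial\Omega$ and has, for some $i$, fewer than $8$ $\theta^i$-good $G_1$-neighbors in $Q^i$. Here $Q$ is the $\theta$-cell of $x$. At the end, (a) holds.

We claim that whp at least half the agents of every $\theta$-cell in $\Omega$ remain $\theta$-good. Suppose this first fails in $Q$. Then, for some $i$, there is a set $U$ of at least $n_*/(4k)$ agents of $Q$, each with fewer than $8$ neighbors in the set $W$ of agents of $Q^i$ that were $\theta^i$-good before that round. Since $Q^i\subset\Omega$, we have $|W|\ge n_*/4$.

For fixed $U$ and $W$ of these sizes, the mean number of edges between them is $q|U||W|\ge16|U|$. By Chernoff's bound, the probability of fewer than $8|U|$ edges is at most $e^{-q|U||W|/8}\le e^{-7n_*}$. There are at most $2^{4n_*}$ pairs $(U,W)$ for each $(Q,i)$. A union bound proves the claim.

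(b) Round $h$ down to a multiple $h'$ of $\ell$. Consider the box centered at $x+h'\theta$, parallel to the $\theta$-cells, with sides $\zeta\ell$ and $\zeta\ell\varphi$. It lies in the given ball, and $y-x$ is aligned with $\theta$ for all its points $y$.

Since $s=o(\ell)$, whole cells fill most of this box. By the claim, it contains at least a constant times $N\ell^k\varphi^{k-1}$ good agents. Goodness is independent of $G_2$. So the mean number of these agents adjacent to $x$ in $G_2$ is at least a constant times $m^{k-1/4}\ge m^{7/4}$. Chernoff's bound and a union bound over $x,\theta,h'$ give (b).

(c) The probability that some set of $t$ nodes spans at least $Dt$ edges is at most
$$\big[(2eN/t)(etq/D)^D\big]^t.$$
The bracket is $O(m^{-\gamma})$ in the first case, and at most $2eN(e/10)^{\Delta/4}$ in the second. Sum over $t$. ∎

Assume from now on that Lemma 4 holds. Part (b), applied to $\theta^1,\dots,\theta^k$, gives a *long split* of length $h$ for any load whose target balls lie in $\Omega$. Each resulting load is aligned with some $\theta\in\Theta$ and sits at a $\theta$-good agent. Part (a) gives a *short split* for any such load away from $\partial\Omega$, and its resulting loads have the same property.

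**Lemma 5.** *Given loads at distinct nodes, we can split them all so that the resulting loads also sit at distinct nodes. This holds for short splits of $O(Nm^{-4\gamma})$ loads, and for long splits of $o(\Delta/q)$ loads.*

*Proof.* For each load and each $i$ we must choose a node $y_i$. Each such request has at least $4D$ candidates, with $D$ as in Lemma 4(c). Suppose that $j$ requests have fewer than $j$ candidates in total. Then their nodes and candidates form a set of at most $2j$ nodes. It spans at least $2Dj$ edges, since each edge is counted at most once from each end. This contradicts Lemma 4(c), so Hall's theorem applies. ∎

We use three procedures on families of total size $O(1)$. Their properties follow from (4) and Lemma 5.

*Moving.* Apply a bounded number of rounds of long splits of constant length. This carries each load a prescribed constant distance along its own direction. The errors in position and direction, and the relative change in total size, are $o(1)$. If the loads start on $o(\Delta/q)$ distinct nodes, they can be kept on distinct nodes.

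*Coarse spreading.* Let $w_1=m^{4\gamma}/N$. Merge all loads that share a node. Split all loads larger than $w_1$ onto distinct nodes, and repeat with the resulting loads that are still larger than $w_1$. Use long splits of length $\ell$ in the first round and short splits afterwards.

Each round splits $O(1/w_1)$ loads, so Lemma 5 applies. Since $(2/3)^m=o(1/N)$, there are at most $m$ rounds. At the end each node carries total size at most $(m+1)w_1$. Loads have moved by at most $2\varepsilon+o(1)$. The total size has grown by a factor at most $(1-2\varphi^2)^{-m}=1+O(\varepsilon^4)$.

*Fine spreading.* Suppose each node carries total size at most $(m+1)w_1$. Proceed in the same way with the threshold $w_2=qm^{-5/4}$, using only long splits of length $\ell$.

There are $O(\log m)$ rounds, each splitting $O(1/w_2)=o(\Delta/q)$ loads. After the initial merge, positions, directions and total size change by $o(1)$. At the end each node carries total size $O(w_2\log m)=o(q/\log N)$.

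### 2) Closing the web

Fix a point $z$ in the interior of $H$. Write $z=\sum_a\beta_aa$, summing over the anchors, with $\beta_a>0$ and $\sum\beta_a=1$. Put
$$\tau=\min\{1/2,\ r/(4L)\},\qquad z_a=z+\tau(a-z),\qquad f_a=\beta_a(z-z_a).$$

**Lemma 6.** *There is $\rho\in(0,r/4)$, independent of $N$, $\varepsilon$ and $K$, with the following property. Suppose a balanced family of loads on localized nodes has been turned, by splits and merges, into families $\mathcal F_0$ and $\mathcal F_a$, one for each anchor. Suppose this construction is independent of a graph $G\in\{G_3,G_5\}$, and that:*

1. *the loads of $\mathcal F_a$ lie within $\rho$ of $z_a$, their directions are within $\rho$ of that of $f_a$, and their total size is within $\rho$ of $|f_a|$;*
2. *the loads of $\mathcal F_0$ lie within $\rho$ of $z$ and have total size at most $\rho$;*
3. *the largest total size carried by a node is $o(q/\log N)$.*

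*Then whp all agents in $B(z,\rho)$ are localized.*

*Proof.* Let $V$ be the set of loaded nodes, and let $f_x$ be the sum of the loads at $x$. For small $\rho$, the families occupy disjoint balls and $V$ has diameter less than $r$. We will find a stress $\omega'\ge0$ on $G[V]$ with $R_x(\omega')=f_x$ for all $x\in V$.

*A stress on all pairs.* Let $w_x$ be the total size at $x$, divided by $|z-z_a|$ for the nodes of $\mathcal F_a$, and by $\sqrt\rho$ for the nodes of $\mathcal F_0$. These weights sum to $1+O(\sqrt\rho)$. Normalize them to sum to one.

Their barycenter is $z+O(\sqrt\rho)$, and we take it as the origin. The covariance $\Gamma=\sum w_xxx^T$ is within $O(\sqrt\rho)$ of the positive definite matrix $\sum\beta_a(z_a-z)(z_a-z)^T$. By conditions 1 and 2,
$$f_x=w_x(-x+g_x),\qquad \max_x|g_x|=O(\sqrt\rho).$$
The family $(w_xg_x)$ is balanced, because $(f_x)$ and $(w_xx)$ are.

For any $g$ such that $(w_xg_x)$ is balanced, put $S=\sum w_xg_xx^T$ and
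$$\sigma_{xy}(g)=g_x^T\Gamma^{-1}y+g_y^T\Gamma^{-1}x-x^T\Gamma^{-1}S\Gamma^{-1}y .$$
This is symmetric in $x$ and $y$. It satisfies $|\sigma_{xy}(g)|\le C_1\max|g_x|$, with $C_1$ independent of small $\rho$. Direct substitution gives $\sum_yw_y\sigma_{xy}=0$ and $\sum_yw_y\sigma_{xy}\,y=g_x$. Hence the stress $w_xw_y\sigma_{xy}(g)$ has force $w_xg_x$ at $x$.

The stress $w_xw_y$ has force $-w_xx$ (compare [10, Example 1.1]). So the stress $w_xw_y(1+\sigma_{xy}(g))$ has force $f_x$, and $|\sigma_{xy}(g)|\le1/2$ for small $\rho$.

*Passing to $G$.* For $u:V\to\mathbb R^k$, put
$$\|u\|=\sum_xw_x|u_x|,\qquad I_\pm=\sum_{xy}w_xw_yE_{xy}(u)^\pm .$$
By Farkas' lemma, $\omega'$ exists if $\sum\langle f_x,u_x\rangle\ge0$ whenever $E_{xy}(u)\le0$ on all edges of $G[V]$. By (2), this sum is at least $\frac12I_--\frac32I_+$. It therefore suffices to prove $3I_+\le I_-$ for every such $u$.

Subtract from $u$ an infinitesimal rigid motion ($x\mapsto Bx+b$ with $B$ skew-symmetric) so as to minimize $\|u\|$. This does not change any $E_{xy}$. By duality, there is $g'$ with $|g'_x|\le1$ such that $(w_xg'_x)$ is balanced and $\sum w_x\langle g'_x,u_x\rangle=\|u\|$. Applying (2) to the stress $w_xw_y\sigma_{xy}(g')$ gives
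$$\|u\|\le C_1(I_++I_-).$$

Let $\chi_{xy}$ be the indicator of the edge $xy$ in $G$, and put
$$\Phi=\sup_{\|u\|\le1}\sum_{xy}(1-\chi_{xy}/q)\,w_xw_yE_{xy}(u)^+ .$$
If $E_{xy}(u)\le0$ on $G[V]$, then $I_+\le\Phi\|u\|\le C_1\Phi(I_++I_-)$. So it suffices that $C_1\Phi\le1/4$.

We bound $\Phi$ by symmetrization and contraction, as in $\ell_1$ row sampling [14]. The contraction principle [13, Theorem 4.12] states that, for independent random signs $\xi_i$, a bounded set of vectors $t$, and a $1$-Lipschitz function $\psi$ with $\psi(0)=0$,
$$\mathbb E\sup_t\Big|\sum\xi_i\psi(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum\xi_it_i\Big|.$$
Taking $\psi(t)=t^+$, we get
$$\mathbb E\Phi\le4\,\mathbb E\sup_{\|u\|\le1}\Big|\sum_{xy}\xi_{xy}\frac{\chi_{xy}}qw_xw_yE_{xy}(u)\Big|=4\,\mathbb E\max_x\Big|\sum_y\xi_{xy}\frac{\chi_{xy}}qw_y(x-y)\Big| .$$
Let $w_*=\max w_x$. For each $x$, the terms of the last sum are independent, centered and bounded by $Lw_*/q$. Their total variance is at most $L^2w_*/q$. Condition 3 gives $w_*\log N/q\to0$, so Bernstein's inequality gives $\mathbb E\Phi\to0$. Thus $\omega'$ exists whp.

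*Localizing the agents.* Add $\omega'$ to the stress built by the splits. The sum is in equilibrium except possibly at the initial nodes, which are localized. Every other node of $V$ received tension in a split. By Lemma 1(a), all of $V$ is localized.

Each $\mathcal F_a$ occupies at least a constant times $1/w_*\gg(\log N)/q$ nodes. So whp every agent in $B(z,\rho)$ has a $G$-neighbor among the nodes of each $\mathcal F_a$. For small $\rho$, the agent lies in the convex hull of these neighbors, and it is localized. ∎

### 3) Completing the proof

*Step 1: a localized ball around a given point $z$.* Put the load $(a,f_a)$ at each anchor. This family is balanced, since $\sum f_a=0$ and each $f_a$ is parallel to $z-a$.

Move the load from $a$ to within $o(1)$ of $z_a$, and apply coarse spreading with one extra rule. As soon as a load is created whose direction is farther than $\varepsilon$ from $e_a=f_a/|f_a|$, set it aside.

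All the loads descended from $a$, including those set aside, have sum $f_a$ and total size $(1+O(\varepsilon^4))|f_a|$. Hence
$$\sum_f\big(|f|-\langle f,e_a\rangle\big)=O(\varepsilon^4).$$
A load that was set aside contributes at least $\varepsilon^2|f|/2$ to this sum. These loads therefore have total size $O(\varepsilon^2)$.

They also lie within $2\varepsilon+o(1)$ of $z_a$, and their directions are within $\varepsilon+2\varphi$ of $e_a$. Moving them through the distance $|z-z_a|$ brings them within $O(\varepsilon)$ of $z$. Pool them over all anchors, and apply coarse spreading (without the extra rule) followed by fine spreading. This gives $\mathcal F_0$. Fine spreading of the remaining loads from $a$ gives $\mathcal F_a$.

For small $\varepsilon$, all these splits land in a fixed compact subset of the interior of $\Omega$, and the hypotheses of Lemma 6 hold with $G=G_3$. So whp all agents in a fixed ball around $z$ are localized.

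Apply this to one interior point $o_a$ of $H$ within $r/2$ of each anchor $a$. There are finitely many such points, so we can now fix $\varepsilon$, and with it $K$ and $C_0$.

*Step 2: many localized agents next to each anchor.* Fix an anchor $a$, and let $e$ be the unit vector from $a$ to $o_a$. Inside the localized ball around $o_a$, choose points $b_1,\dots,b_k$ that form a small regular simplex centered at $o_a$ and perpendicular to $e$. Then $e$ is interior to the cone spanned by the vectors $b_i-a$.

Choose a small constant $\kappa>0$ with the following property. Whenever $|x-a|\le\kappa$ and $|b_i'-b_i|\le\kappa$, every vector within $2\kappa$ of $e$ is a positive combination of the vectors $b_i'-x$. Since $qN\gg\log N$, whp every agent within $\kappa$ of $a$ has a localized $G_4$-neighbor in each ball $B(b_i,\kappa)$.

Let $h=m^{-9/8}$, $U_0=\{a\}$, and $U_j=B(a+jhe,\kappa h)$ for $1\le j\le m$. For small $\kappa$, these sets are disjoint and lie in $\Omega$. They are all within $o(1)$ of $a$. Call $a$ *reached*, and call an agent of $U_j$ reached if it has a reached $G_4$-neighbor in $U_{j-1}$.

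Let $x\in U_j$ be reached from $y\in U_{j-1}$. Then $(x-y)/h$ is within $2\kappa$ of $e$. So $x$ lies in the convex hull of $y$ and its $k$ neighbors in the balls $B(b_i,\kappa)$. By induction, every reached agent is localized.

Whp each $U_j$, $j\ge1$, contains at least $\nu$ agents, where $\nu\asymp Nh^k$. Note that $q\nu\asymp m^{\gamma-9k/8}\ge m^{1/4}$. Let $n_j$ be the number of reached nodes in $U_j$. Given $n_{j-1}\ge1$, the number $n_j$ is binomial with mean at least $\frac\nu2\min(qn_{j-1},1)$. By Chernoff's bound, whp
$$n_j\ge\min(2n_{j-1},\ \nu/4)\qquad\text{for all }1\le j\le m.$$
Since $2^m>N$, we get $n_m\ge\nu/4$. We thus obtain a set $S_a$ of $\lceil Nm^{-2k}\rceil$ localized agents within $o(1)$ of $a$.

*Step 3: the whole interior of $H$.* Now let $z$ be any interior point of $H$. At each $x\in S_a$, put the load
$$\beta_a'\,\tau\,(z-x)/|S_a|.$$
Here the numbers $\beta_a'=\beta_a+o(1)$ are chosen so that all the loads sum to zero. This is possible because the vectors $z-a$ span $\mathbb R^k$. Each load is parallel to $z-x$, so the family is balanced.

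These loads occupy $o(\Delta/q)$ distinct nodes, and each has size at most $w_1$. Move those from $S_a$ to within $o(1)$ of $z_a$, keeping them on distinct nodes, and apply fine spreading. The hypotheses of Lemma 6 now hold with $\mathcal F_0$ empty and $G=G_5$. All errors in this step are $o(1)$, so it imposes no further condition on $\varepsilon$ or $K$.

Thus, with one constant $C_0$, every interior point of $H$ is the center of a fixed ball whose agents are whp all localized. Finitely many such balls cover any compact subset of the interior of $H$. Since these subsets exhaust the volume of $H$, whp all but $o(N)$ of the agents in $H$ are localized. ∎
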